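# Near-Minimum-Time Flatness-Based Path Following Through Tubes and Gates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flatness-based geometric control follows a path without a pre-planned trajectory, but it comes with no guarantee on travel time. This letter compares it with the best racing line, for which both shape and timing are optimized with full knowledge of the course. The agent is assumed able to stop, and its first $\rho$ position derivatives are bounded in Euclidean norm. For any continuous path of diameter at least $3\varepsilon$, an explicit rule with local look-ahead generates a singularity-free guiding vector field. Its nominal motion obeys every bound, stays within $3\varepsilon$ of the path, and takes at most $C$ times as long as the fastest rest-to-rest motion that stays within $\varepsilon$. The constant $C$ is large, but depends only on $\rho$. The result extends to $N$ ordered spherical gates of arbitrary radii between given endpoints. There, $O(N^2)$ second-order cone problems give a motion through the gates enlarged by $1+\eta$, in at most $C\eta^{-4}$ times the optimal time. For waypoints, this is a constant-factor solution of the nonconvex time-allocation problem with no relaxation.

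## I. INTRODUCTION

Missions in agile flight are usually specified by geometry: a curve to stay near, or gates to pass in order. The agent may choose its timing and, within the tolerance, its line. Both choices are restricted by bounds on velocity, acceleration, jerk and snap, and the aim is often to finish quickly.

Flatness-based geometric control (FGC) [1] was proposed for such missions. It feeds a flatness-based controller with the derivatives of a guiding vector field (GVF). With the singularity-free field of [2], it converges exponentially to closed and self-intersecting paths. The speed along the field can be prescribed [3], and rough paths can be mollified [4]. However, these results do not say which speed or which smoothing to use. They leave open how much time is lost by giving up trajectory optimization.

The optimum itself is hard to compute. On a fixed path, minimum-time motion under second-order constraints is classical and convex [5], [6]. Jerk bounds make the problem nonconvex [7], and the recent optimality certificates of [8] concern a fixed path. When the line is also free, time must be allocated along the course, which is normally done by local optimization [9]–[11]. The approximation scheme of [12] gives a global guarantee with a relaxed safety margin. It treats velocity and acceleration bounds, and its state-space grid grows with the scale of the problem and exponentially with the dimension.

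The closest structural results come from real analysis. The functions that become $C^\rho$ after a change of parameter are characterized by a sum of $\rho$-th roots [13], and [14] gives an analogue for curves when $\rho=2$. These works concern one derivative and a path that is followed exactly.

This letter shows that a sum of the same kind governs the free racing line, at every order and under simultaneous bounds. An admissible motion can change its velocity by a fixed proportion only so often. Between such changes its path is a graph over a chord, and projection onto that chord allocates time well enough. Stopping at each change then costs only a constant factor in total.

There are two contributions, both for agents that can stop and have norm bounds on their derivatives:

(i) A local rule, using no optimization, makes FGC time-optimal up to a constant factor in time and a factor 3 in tolerance (Theorem 1).

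(ii) A convex procedure reduces the factor in tolerance to $1+\eta$ and handles spherical gates and exact waypoints (Theorem 2 and Corollary 1).

The constants do not depend on the course, the bounds or the dimension. We know of no earlier guarantee of this kind under jerk or snap bounds.

Section II recalls FGC and defines the benchmark. Section III gives the algorithm, its analysis and the extension to gates. Section IV shows that some common alternatives have no such guarantee, and Section V concludes.

## II. PRELIMINARIES

### A. Notation

The position is $\xi\in\mathbb R^n$ and the relative degree is $\rho\ge2$. We write $|\cdot|$ for the Euclidean norm or the length of an interval, and $\|\cdot\|$ for the essential supremum norm. Given a unit vector $e$, the *abscissa* of $p$ is $e^\top p$, and $p^\perp=p-(e^\top p)e$. The letter $C$ denotes constants that depend only on $\rho$.

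Fix a smooth step $S$, equal to $0$ on $(-\infty,0]$, equal to $1$ on $[1,\infty)$, and strictly increasing in between. On any interval of length at least $H$, the classical interpolation inequality reads

$$H^j\|g^{(j)}\|\le C\big(H^i\|g^{(i)}\|+H^k\|g^{(k)}\|\big),\qquad i<j<k\le\rho. \tag{1}$$

Applying it to scalar projections shows that $C$ is independent of $n$.

### B. Flatness-Based Geometric Control

Consider an agent with state $\mathbf x$ and input–output form $\xi^{(\rho)}=F(\mathbf x)+G(\mathbf x)u$. For a smooth map $f:\mathbb R\to\mathbb R^n$ and a virtual coordinate $w$, put $\phi=\xi-f(w)$. The singularity-free GVF is

$$\chi_\xi=f'(w)-k_e\phi,\qquad \chi_w=1+k_ef'(w)^\top\phi,$$

with $k_e>0$. FGC sets $\dot w=\chi_w$ and

$$u=G^{-1}\Big(\chi_\xi^{(\rho-1)}-F+\sum_{i=1}^{\rho-1}K_i\big(\chi_\xi^{(i-1)}-\xi^{(i)}\big)\Big).$$

Suppose that the gains make the linear error dynamics Hurwitz and that any internal dynamics are input-to-state stable. By [1, Prop. 2], $\phi\to0$ exponentially along every forward-complete solution on which the input–output form holds with $G$ invertible. If $f'$ is bounded, then also $\dot w\to1$.

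Substitution shows that $\xi=f(t)$, $w=t$ solves the closed loop. We call this the *nominal motion*. Zeros of $f'$ are harmless, because $\chi_w=1$ there. Designing the field therefore amounts to choosing $f$.

### C. The Minimum-Time Benchmark

Fix bounds $M_1,\dots,M_\rho\in(0,\infty]$ with $M_\rho<\infty$.

**Definition 1 (Admissible Motion).** A map $y\in W^{\rho,\infty}(\mathbb R,\mathbb R^n)$ is an *admissible motion of duration $T$* if it is constant on $(-\infty,0]$ and on $[T,\infty)$, and $\|y^{(k)}\|\le M_k$ for $1\le k\le\rho$.

**Definition 2 (Following Within a Tolerance).** Let $\gamma:[0,1]\to\mathbb R^n$ be continuous. The motion $y$ *follows $\gamma$ within $\varepsilon$* if $|y(t)-\gamma(s)|\le\varepsilon$ along some continuous curve from $(0,0)$ to $(T,1)$ that is nondecreasing in both $t$ and $s$. The infimum of the durations of such admissible motions is $T_\varepsilon(\gamma)$.

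The natural time for covering a distance $\ell$ is

$$\tau(\ell)=\max_{1\le k\le\rho}(\ell/M_k)^{1/k}.$$

This function is increasing, $\tau(\ell)/\ell$ is nonincreasing, and for $\ell,\lambda>0$,

$$\ell\le M_k\tau(\ell)^k,\qquad \tau(\lambda\ell)\le\max(\lambda,\lambda^{1/\rho})\,\tau(\ell). \tag{2}$$

The first inequality is an equality for some $k$. An admissible motion of duration $T$ has length $L\le M_kT^k$ for every $k$, so

$$\tau(L)\le T. \tag{3}$$

Conversely, if $|q'-q|\le\ell$, the *hop* $q+(q'-q)S(t/\tau(\ell))$ has $k$-th derivative at most $CM_k$. Slowing a motion by a factor $B$ divides its $k$-th derivative by $B^k$. A hop can thus be flown admissibly in time $C\tau(\ell)$.

**Remark 1 (Actuator Limits).** Suppose that a vehicle can fly every admissible motion, and that every motion it can fly obeys the bounds $\kappa^kM_k$. The results below then hold against the vehicle's true optimum, with $C$ replaced by $\kappa C$. An example is a drag-free quadrotor with free heading and bounded angular velocity and acceleration. Its thrust is assumed to have two bounded derivatives and to range over a compact positive interval with the weight in its interior. Since the thrust vector is an affine function of $\ddot\xi$, one can take $\rho=4$, with $M_k$ and $\kappa$ depending only on the vehicle. ◀

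## III. PROPOSED ALGORITHM: LOCAL CONSTRUCTION OF THE GUIDING FIELD

Let a continuous path $\gamma$ and a tolerance $\varepsilon>0$ be given. The map $f$ is assembled from rest-to-rest *moves*. Each move is timed as if it were a hop along its chord, while the offset of $\gamma$ from that chord passes through a fixed linear filter. Filtering is a standard way to generate smooth motion [16]. The additional ingredients here are the choice of chords and the comparison with the optimum.

The filter uses a smooth kernel $\psi$ supported in $(-1,1)$, with

$$\textstyle\int\psi=1,\qquad \int t^j\psi=0\quad(1\le j<\rho),\qquad \int|\psi|\le1.03.$$

To obtain one, start from a nonnegative bump of integral one. For $j=1,\dots,\rho-1$, replace $\psi(t)$ by

$$\frac{100^j\psi(t)-\psi(t/100)/100}{100^j-1}.$$

This cancels the $j$-th moment, keeps the earlier ones, and multiplies $\int|\psi|$ by at most $(100^j+1)/(100^j-1)$. Finally, rescale the support.

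Let $A\ge1$ be a sufficiently large constant depending only on $\rho$. Put $h=\tau(\varepsilon)/A$ and $\psi_h(t)=\psi(t/h)/h$.

**Trial of radius $R$ from the parameter $a$.** Place the origin at $\gamma(a)$. Let $b$ be the first parameter after $a$ with $|\gamma(b)|=R$. If there is none, reject the trial. Otherwise set

$$e=\gamma(b)/R,\qquad x^*(s)=\max_{a\le s'\le s}e^\top\gamma(s'),\qquad X(t)=R\,S\big(t/\tau(R)\big).$$

Let $s(t)$ be the first $s\in[a,b]$ with $x^*(s)=X(t)$, and define

$$g(t)=\gamma(s(t))^\perp,\qquad z=Xe+\psi_h*g. \tag{4}$$

The motion $z$ is $C^\infty$. It equals $\gamma(a)$ for $t\le-h$ and $\gamma(b)$ for $t\ge\tau(R)+h$. Accept the trial if

$$|z(t)-\gamma(s)|\le3\varepsilon\ \text{ whenever } X(t)=x^*(s),\ s\in[a,b],\qquad \|z^{(k)}\|\le A^{2k}M_k\ \ (1\le k\le\rho). \tag{5}$$

**The rule.** Start at $a=0$ and repeat the following until $a=1$.

1. Run the trials $R=400\varepsilon,\ 800\varepsilon,\ 1600\varepsilon,\dots$ until one is rejected.
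2. If any was accepted, take the last accepted trial as the move.
3. Otherwise set $R=3\varepsilon$, and hop in time $\tau(R)$ to the first later point $\gamma(b)$ at distance $R$. If there is no such point, take $b=1$.
4. Slow the move by the factor $A^2$, append it to $f$, and replace $a$ by $b$.

Uniform continuity of $\gamma$ makes the number of moves finite. If their radii are $R_j$, set

$$\Theta_\varepsilon(\gamma)=\sum_j\tau(R_j).$$

Extend $f$ by constants, or periodically when $\gamma$ is closed.

**Remark 2 (Look-Ahead).** A move of radius $R$ depends on $\gamma$ only until $\gamma$ first reaches distance $\max(2R,400\varepsilon)$ from the current point. The field can therefore be generated as the path is revealed. No derivative of $\gamma$ is used, and $\gamma$ may intersect itself or have infinite length. ◀

### A. Travel-Time Analysis

The analysis has two steps. We first cut an arbitrary competing motion into fast, nearly uniform pieces. We then show that the rule crosses each piece efficiently, although it does not know the competitor.

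Fix an admissible motion $y$ of duration $T$, and let $0<\delta\le1/100$. For a compact interval $I\subset[0,T]$, put $\ell(I)=\int_I|\dot y|$ and $v(I)=\max_I|\dot y|$. Call $I$ a *sprint* if

$$|\dot y(t)-\dot y(t')|\le\delta\,v(I)\ \text{ for all }t,t'\in I,\qquad\text{and}\qquad |I|\le\tau(\ell(I)).$$

The scalar estimate (6) below uses Rolle's theorem in the manner of [13] and [15].

**Lemma 1 (Maneuver Budget).** *Let $I_1,\dots,I_J\subset[0,T]$ be compact intervals with disjoint interiors, none of them a sprint. Then $\sum_j\tau(\ell(I_j))\le CT/\delta$.*

*Proof.* Let $1\le m<\rho$ and $\Phi(x)=\operatorname{sgn}(x)|x|^{1/m}$. We first show that every scalar $\omega\in W^{m,\infty}(\mathbb R)$ supported in $[0,T]$ satisfies

$$\operatorname{Var}(\Phi\circ\omega)\le C\Big(T^{m-1}\int|\omega^{(m)}|\Big)^{1/m}, \tag{6}$$

where $\operatorname{Var}$ is total variation. This is immediate for $m=1$.

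For $m\ge2$, it suffices to use partitions $0=c_0<\dots<c_P=T$ whose interior points are local extrema of $\omega$. Append $m$ further increasing points in $(T,2T]$. All these points are zeros of $\omega'$. By Rolle's theorem, each of $\omega',\dots,\omega^{(m-1)}$ vanishes somewhere in $Q_i=[c_i,c_{i+m-1}]$. Repeated integration gives

$$|\omega(c_{i+1})-\omega(c_i)|\le|Q_i|^{m-1}\int_{Q_i}|\omega^{(m)}|.$$

The intervals $Q_i$ lie in $[0,2T]$ and overlap at most $m$ times. Since $|\Phi(x)-\Phi(x')|\le2|x-x'|^{1/m}$, Hölder's inequality proves (6).

The intervals with $|I_j|>\tau(\ell(I_j))$ contribute at most $T$, so discard them. Each remaining interval contains times $t_j,t_j'$ with $|\dot y(t_j)-\dot y(t_j')|>\delta v_j$, where $v_j=v(I_j)$.

Fix $k\ge2$ with $M_k<\infty$, and put $m=k-1$. Take $\omega=Z^\top\dot y$, where $Z$ is a standard Gaussian vector. For each $j$, with probability at least $1/2$,

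$$|\omega(t_j)|,\ |\omega(t_j')|\le3v_j\qquad\text{and}\qquad|\omega(t_j)-\omega(t_j')|\ge\delta v_j/2.$$

On $[-3v_j,3v_j]$ we have $\Phi'\ge(3v_j)^{1/m-1}/m$. Hence

$$\mathbb E\,\big|\Phi(\omega(t_j))-\Phi(\omega(t_j'))\big|\ge\delta v_j^{1/m}/C.$$

Sum over $j$ and apply (6). Jensen's inequality and $\mathbb E|Z^\top y^{(k)}(t)|\le M_k$ give

$$\sum_j(v_j/M_k)^{1/(k-1)}\le CT/\delta. \tag{7}$$

Finally, $\ell(I_j)\le v_j|I_j|$ implies

$$(\ell(I_j)/M_k)^{1/k}\le\max\big(|I_j|,\ (v_j/M_k)^{1/(k-1)}\big).$$

For $k=1$ we have $\ell(I_j)/M_1\le|I_j|$. Summing over $j$ and $k$ and using (7) finishes the proof. □

We will apply Lemma 1 as follows. Given times $t_0\le\dots\le t_J$ in $[0,T]$, group the *steps* $[t_j,t_{j+1}]$ from left to right into *blocks*. Close a block as soon as its union is not contained in a sprint. Then:

- **(B1)** Each block, without its last step, is empty or contained in a sprint.
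- **(B2)** No block, except possibly the last, is a sprint.

Lemma 1 and (3) give

$$\sum_{\text{blocks }B}\tau(\ell(B))\le CT/\delta. \tag{8}$$

**Lemma 2 (Sprints Are Regular Graphs).** *Let $I$ be a compact subinterval of a sprint, with $\ell=\ell(I)>0$. Let $\Delta$ be the displacement of $y$ over $I$. Then $|\Delta|\ge\ell/2$. If a unit vector $e$ satisfies $\big|\Delta/|\Delta|-e\big|\le\delta$, then $e^\top y$ is strictly increasing on $I$, and $y^\perp=Y(e^\top y)$ there, with*

$$\|Y'\|\le4\delta,\qquad \ell^j\|Y^{(j)}\|\le CM_k\tau(\ell)^k\quad(1\le j\le k\le\rho). \tag{9}$$

*Proof.* Let $I_0$ be the sprint, and put $v=v(I_0)$ and $\bar v=|\Delta|/|I|$. Every velocity on $I_0$ lies within $\delta v$ of the mean velocity $\Delta/|I|$. Thus $(1-\delta)v\le\bar v\le v$, and $\ell\le v|I|\le2|\Delta|$. Also $|\dot y-\bar ve|\le3\delta\bar v$ on $I$, which gives the graph representation and the slope bound. Moreover,

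$$\frac{|I|}{\ell}\le\frac2v\le\frac{2|I_0|}{\ell(I_0)}\le\frac{2\tau(\ell(I_0))}{\ell(I_0)}\le\frac{2\tau(\ell)}{\ell}.$$

The case $k=1$ of (9) follows from (2). For $k\ge2$ with $M_k<\infty$, define $q\ge1$ by $q^{k-1}=M_k\tau(\ell)^k/\ell$, and rescale:

$$\hat y(t)=\frac q\ell\,y\Big(\min I+\frac{|I|\,t}{q}\Big),\qquad 0\le t\le q.$$

Then $|\hat y'|\le2$, $e^\top\hat y'\ge1/2$ and $\|\hat y^{(k)}\|\le2^k$. By (1), the derivatives of $\hat y$ of orders $1$ to $k$ are at most $C$. By the chain rule, the same holds for the inverse of the scalar function $e^\top\hat y$, and hence for the graph function of $\hat y$. Undoing the scaling gives

$$\ell^j\|Y^{(j)}\|\le C\ell q^{j-1}\le C\ell q^{k-1}=CM_k\tau(\ell)^k.\qquad\square$$

For the rest of this subsection, take $\delta=1/100$ and suppose that $y$ follows $\gamma$ within $\varepsilon$. Choose a nondecreasing function $\theta:[0,1]\to[0,T]$ with $|y(\theta(s))-\gamma(s)|\le\varepsilon$.

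**Lemma 3 (Trials Succeed on Sprints).** *Suppose that a trial of radius $R\ge400\varepsilon$ from $a$ has an endpoint $b$, and that $[\theta(a),\theta(b)]$ is contained in a sprint. Then the trial is accepted.*

*Proof.* The displacement of $y$ over $[\theta(a),\theta(b)]$ satisfies $|\Delta-Re|\le2\varepsilon$. Hence $\big|\Delta/|\Delta|-e\big|\le4\varepsilon/R\le\delta$. Lemma 2 applies, with $R/2\le\ell\le3R$.

The function $x(s)=e^\top y(\theta(s))$ is nondecreasing on $[a,b]$ and lies within $\varepsilon$ of $e^\top\gamma(s)$. Taking running maxima gives

$$|x^*(s)-x(s)|\le\varepsilon,\qquad|x^*(s)-e^\top\gamma(s)|\le2\varepsilon. \tag{10}$$

Retime the competitor's graph by setting

$$\tilde X(t)=x(a)+\big(x(b)-x(a)\big)S\big(t/\tau(R)\big),\qquad W=Y\circ\tilde X.$$

Then $|\tilde X-X|\le\varepsilon$. The Faà di Bruno formula, (9) and (2) yield

$$\|W^{(k)}\|\le C\tau(R)^{-k}\sum_{j=1}^k\ell^j\|Y^{(j)}\|\le CM_k. \tag{11}$$

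Let $X(t)=x^*(s)$. Then $|\tilde X(t)-x(s)|\le2\varepsilon$, so the slope bound gives

$$|W(t)-\gamma(s)^\perp|\le\varepsilon+8\delta\varepsilon=1.08\,\varepsilon. \tag{12}$$

In particular, $\|g-W\|\le1.08\,\varepsilon$.

Choose $k_0$ with $M_{k_0}\tau(\varepsilon)^{k_0}=\varepsilon$. By Taylor's formula and the vanishing moments of $\psi$,

$$\|\psi_h*W-W\|\le Ch^{k_0}M_{k_0}\le C\varepsilon/A\le0.03\,\varepsilon$$

for large $A$. Together with (12), this gives

$$|z(t)^\perp-\gamma(s)^\perp|\le(1.03\cdot1.08+0.03+1.08)\,\varepsilon<\sqrt5\,\varepsilon.$$

By (10), the error along $e$ is at most $2\varepsilon$. The first condition in (5) follows.

For the second condition, write $\psi_h*g=\psi_h*W+\psi_h*(g-W)$. Differentiate $W$ in the first term and the kernel in the second. By (11) and (2),

$$\|z^{(k)}\|\le CM_k+C\varepsilon h^{-k}\le C(1+A^k)M_k\le A^{2k}M_k$$

for large $A$. □

**Theorem 1 (Near-Optimality in a Tube).** *For every $\rho\ge2$ there are constants $A$ and $C$ with the following property. Let the dimension, the bounds $M_k$ and $\varepsilon>0$ be arbitrary. Let $\gamma$ be a continuous path of diameter at least $3\varepsilon$. Then the rule produces a $C^\infty$ admissible motion $f$ that follows $\gamma$ within $3\varepsilon$, and its duration $T_f$ satisfies*

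$$T_{3\varepsilon}(\gamma)\le T_f\le3A^2\,\Theta_\varepsilon(\gamma)\le C\,T_\varepsilon(\gamma). \tag{13}$$

*If $\gamma$ is closed and has diameter greater than $6\varepsilon$, then every admissible motion that follows $N$ laps of $\gamma$ within $\varepsilon$ takes time at least $NT_f/C$.*

*Proof.* For an accepted trial, the set $\{(t,s):X(t)=x^*(s)\}$ contains a monotone curve as required by Definition 2. For a hop, first let $s$ run from $a$ to $b$ with time held fixed, and then let time run with $s=b$. In both cases the error is at most $3\varepsilon$.

The slowed moves are admissible and join smoothly at rest. Each lasts at most $3A^2\tau(R_j)$. This proves the first two inequalities in (13).

Let $y$ be any competitor. Let $0=a_0<\dots<a_J=1$ be the endpoints of the moves, and put $t_j=\theta(a_j)$ and $\ell_j=\ell([t_j,t_{j+1}])$. Every move, except possibly the last, joins points at distance $R_j\ge3\varepsilon$. For these moves,

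$$\ell_j\ge R_j-2\varepsilon\ge R_j/3. \tag{14}$$

If the last move is an exception, its radius is $3\varepsilon\le3L$, where $L=\ell([t_0,t_J])$. Here $L\ge\varepsilon$ follows from the diameter assumption.

Form the blocks of the times $t_j$. Consider a block $B$ with last step $[t_m,t_{m+1}]$. For an earlier step $j$ of $B$, put $D_j=\ell([t_j,t_m])$. By (B1) and Lemma 2,

$$|\gamma(a_m)-\gamma(a_j)|\ge D_j/2-2\varepsilon.$$

Every trial from $a_j$ with $R\le D_j/2-2\varepsilon$ therefore ends no later than $a_m$, and Lemma 3 shows that it is accepted. The first rejected radius is at most $\max(2R_j,400\varepsilon)\le134R_j$. Hence

$$D_j\le268R_j+4\varepsilon\le810\,\ell_j.$$

It follows that $D_{j+1}=D_j-\ell_j\le(1-1/810)D_j$. Since $\ell_j\le D_j$, (2) and a geometric series give

$$\sum_{\text{steps }j\text{ of }B}\tau(\ell_j)\le C\tau(\ell(B)).$$

Combining this with (14), we obtain

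$$\Theta_\varepsilon(\gamma)\le C\sum_{B\text{ not last}}\tau(\ell(B))+C\tau(L). \tag{15}$$

By (B2), Lemma 1 and (3), the right side is at most $CT$. This proves (13).

For $N$ laps, (15) holds on the time interval of each lap. Over that interval, $y$ has displacement at most $2\varepsilon$ and length greater than $4\varepsilon$. By Lemma 2, the interval is not a sprint. Sum (15) over the laps, and apply Lemma 1 once to the blocks and once to the lap intervals. This gives $N\Theta_\varepsilon(\gamma)\le CT$. □

**Remark 3 (Scope of the Comparison).** The competitor may know the whole course, never stop on the way, and use a different line on each lap. The nominal FGC motion repeats one locally generated lap, yet loses only a constant factor. The comparison does use two tolerances, and this matters: on a long ripple of amplitude $3\varepsilon$, the ratio $T_\varepsilon/T_{3\varepsilon}$ is arbitrarily large. The next subsection brings the two tolerances arbitrarily close. ◀

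### B. Extension to Gates and Waypoints

Let the course consist of closed balls with centers $p_0,\dots,p_N$ and radii $\varepsilon_i\ge0$, where $\varepsilon_0=\varepsilon_N=0$. These *gates* may overlap, and their radii may differ arbitrarily. Let $T^*$ be the infimum of the durations of admissible motions with $|y(t_i)-p_i|\le\varepsilon_i$ for some times $t_0\le\dots\le t_N$. These unknown times make the problem nonconvex.

Fix $0<\delta\le1/100$. We build a directed graph on $\{0,\dots,N\}$. A pair $a<b$ has weight $\tau(R_{ab})$, where

$$R_{ab}=|p_b-p_a|+\varepsilon_a+\varepsilon_b.$$

The pair is an edge if it passes either of two tests.

**Hop test.** For some $c$ with $a\le c<b$, the gates $a,\dots,c$ have a common point $q$, and the gates $c+1,\dots,b$ have a common point $q'$, after all radii are multiplied by $1+\delta$.

**Graph test.** This test requires $p_a\ne p_b$. Put $e=(p_b-p_a)/|p_b-p_a|$ and $x_i=e^\top p_i$, and set

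$$\alpha=\min_{a\le i\le b}(x_i+\varepsilon_i),\qquad \beta=\max_{a\le i\le b}(x_i-\varepsilon_i),\qquad r=\beta-\alpha.$$

The test also requires $r>0$. The *node* $\bar x_i$ is the point of $[\alpha,\beta]$ nearest to $x_i$. Thus $|\bar x_i-x_i|\le\varepsilon_i$, and both $\alpha$ and $\beta$ are nodes.

Let $\nu_1,\dots,\nu_\rho$ be the largest log-convex sequence with

$$\nu_1\le\delta,\qquad\nu_k\le M_k(\tau(r)/r)^k\quad(2\le k\le\rho). \tag{16}$$

By (2), the sequence $\delta r^{1-k}$ satisfies (16). Hence $\nu_1=\delta$, and the log-convex sequence $r^k\nu_k$ is smallest at $k=1$. It is therefore nondecreasing.

The unknowns are numbers $x_a'\le\dots\le x_b'$ with $x_a'\le\alpha$ and $x_b'\ge\beta$, and vectors $c_0(x),\dots,c_{\rho-1}(x)$ orthogonal to $e$ at each node $x$. The test is passed if they can be chosen so that

$$|x_i'e+c_0(\bar x_i)-p_i|\le(1+8\delta)\varepsilon_i\qquad(a\le i\le b), \tag{17}$$

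$$|c_j(x)|\le A\nu_j\qquad(1\le j<\rho), \tag{18}$$

and, for adjacent nodes $x$ and $x+g$,

$$\Big|c_j(x+g)-\sum_{l=0}^{k-j-1}c_{j+l}(x)\frac{g^l}{l!}\Big|\le A\nu_kg^{k-j}\qquad(0\le j<k\le\rho). \tag{19}$$

Again $A$ is a sufficiently large constant depending only on $\rho$.

The graph test is a second-order cone feasibility problem. So is the question of whether a run of consecutive enlarged gates has a common point. All edges are therefore found from $O(N^2)$ such problems, each with $O(\rho nN)$ unknowns.

The next proof adapts Whitney's extension construction [17] to several simultaneous bounds.

**Lemma 4 (Flying an Edge).** *There is $C_0\ge100$, depending only on $\rho$, such that the following holds when $\delta=\eta/C_0$ and $0<\eta\le1$. Every edge $(a,b)$ yields a $C^\infty$ admissible motion from $p_a$ to $p_b$ of duration at most $C\tau(R_{ab})$. It passes, in order, within $(1+\eta)\varepsilon_i$ of each $p_i$ with $a\le i\le b$.*

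*Proof.* For the hop test, use the three hops $p_a\to q\to q'\to p_b$.

For the graph test, we construct a smooth $Y$ on $[\alpha,\beta]$ with $Y=c_0$ at the nodes and $\|Y^{(k)}\|\le C\nu_k$ for $1\le k\le\rho$. On a gap of length $g$, choose $m\in\{1,\dots,\rho\}$ minimizing $\nu_mg^m$. Let $P$ and $P^+$ be the Taylor polynomials of degree $m-1$ given by the data at the left and right ends.

By log-convexity, $\nu_lg^l$ is nonincreasing for $l\le m$. So (18) gives $\|P^{(k)}\|\le C\nu_k$ on the gap for $k\ge1$. By (19), $\|(P^+-P)^{(j)}\|\le C\nu_mg^{m-j}$ there. Blend $P$ into $P^+$ by a smooth step over the middle third of the gap. This adds at most $C\nu_mg^{m-k}\le C\nu_k$ to the $k$-th derivative.

For $m\le j<\rho$, log-convexity gives $H_j:=\nu_j/\nu_{j+1}\le g$. At each end, add the Taylor term of degree $j$, multiplied by a rescaled cutoff that equals one near that end and vanishes beyond distance $H_j/2$. Its $k$-th derivative is at most $C\nu_jH_j^{j-k}\le C\nu_k$, again by log-convexity. The result equals the full Taylor polynomial near each node, so the pieces join smoothly.

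Extend $Y$ by constants, and consider the curve $xe+Y(x)$ for $x_a'\le x\le x_b'$. Its slope is at most $C\delta$, and $|x_i'-\bar x_i|\le3\varepsilon_i$. By (17), its point at abscissa $x_i'$ lies within $(1+C\delta)\varepsilon_i$ of $p_i$. Choose $C_0$ so that both occurrences of $C\delta$ are at most $\eta$. Then $r\le x_b'-x_a'\le2R_{ab}$.

Use hops for the two straight end pieces of the curve, and for the connections to $p_a$ and $p_b$. Fly the middle piece with abscissa $\alpha+rS(t/\tau(r))$. Since $r^j\nu_j$ is nondecreasing, the $k$-th derivative of this motion is at most

$$C\tau(r)^{-k}\big(r+r^k\nu_k\big)\le CM_k.$$

Slowing by a constant factor makes it admissible. □

**Theorem 2 (Near-Optimality Through Gates).** *Let $0<\eta\le1$ and $\delta=\eta/C_0$. For any ordered spherical gates with $\varepsilon_0=\varepsilon_N=0$, fly a minimum-weight chain of edges from $0$ to $N$. The resulting motion is $C^\infty$ and admissible, passes within $(1+\eta)\varepsilon_i$ of each $p_i$ in order, and has duration at most*

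$$C\eta^{-4}\,T^*.$$

*In particular, if all radii are zero, the choice $\eta=1$ interpolates every waypoint exactly in time at most $CT^*$. The constant depends only on $\rho$.*

*Proof.* Let $y$ be a competitor of duration $T$, with visiting times $t_i\in[0,T]$. By Lemma 4, it suffices to find a chain of weight at most $C\delta^{-4}T$.

*Step 1: anchors.* Put $\sigma_i=\ell([0,t_i])$. Process the gates in order of increasing radius. Declare $i$ an *anchor* if $|\sigma_i-\sigma_j|\ge\delta\varepsilon_i$ for every anchor $j$ already chosen. Gates $0$ and $N$ are anchors. Any two anchors $a<b$, with $d=\sigma_b-\sigma_a$, satisfy

$$d\ge\delta\max(\varepsilon_a,\varepsilon_b),\qquad R_{ab}\le d+2(\varepsilon_a+\varepsilon_b)\le5d/\delta. \tag{20}$$

The weight of the pair is thus at most $(5/\delta)\tau(d)$.

Consecutive anchors $a<b$ pass the hop test with $q=y(t_a)$ and $q'=y(t_b)$. Indeed, for $a<i<b$, the number $\sigma_i$ lies within $\delta\varepsilon_i$ of the nearer of $\sigma_a$ and $\sigma_b$. Since $\sigma_i$ is nondecreasing, this splits the gates into two runs as required.

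*Step 2: long edges.* Let $a<b$ be anchors such that $[t_a,t_b]$ lies in a sprint and $\max(\varepsilon_a,\varepsilon_b)<\delta d/8$. We show that $(a,b)$ passes the graph test.

The displacement of $y$ satisfies $|\Delta|\ge d/2$ and $|\Delta-(p_b-p_a)|<\delta d/4$. Hence $p_a\ne p_b$, and

$$\big|\Delta/|\Delta|-e\big|\le\delta,\qquad\alpha\le x_a+\varepsilon_a<x_b-\varepsilon_b\le\beta.$$

Let $Y$ be the graph function from Lemma 2. The numbers $x_i'=e^\top y(t_i)$ are nondecreasing and satisfy $|x_i'-x_i|\le\varepsilon_i$. Thus $[\alpha,\beta]\subset[x_a',x_b']$ and $r\le d$.

Take $c_j=Y^{(j)}$ at the nodes. Since $|x_i'-\bar x_i|\le2\varepsilon_i$ and $\|Y'\|\le4\delta$, condition (17) holds.

By (9) and $\tau(d)/d\le\tau(r)/r$, we have $\|Y^{(k)}\|\le C\nu_k$ at every index where (16) is an equality. These indices include $1$ and $\rho$. Between two consecutive ones, $\nu_k$ is geometric, with some ratio $1/H$. Here $H\le r$, because $r^k\nu_k$ is nondecreasing. Inequality (1) on $[\alpha,\beta]$ therefore gives $\|Y^{(k)}\|\le C\nu_k$ for all $k$. Taylor's formula now yields (18) and (19) for large $A$.

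*Step 3: the chain.* Form the blocks of the anchor times. In a block $B$, cross the last step by a hop edge. Let $a\le b$ be the end anchors of the remaining part. By (B1), this part lies in a sprint.

While $a<b$, proceed as follows.

- If an end anchor has radius at least $\delta d/8$, join it to the adjacent anchor inside the part by a hop edge, and remove it. By (20), the new value of $d$ is at most $(1-\delta^2/8)d$.
- Otherwise, join $a$ to $b$ by the edge from Step 2, and stop.

By (2), the total weight used in $B$ is at most

$$\frac5\delta\Big(1+\sum_{j\ge0}(1-\delta^2/8)^{j/\rho}\Big)\tau(\ell(B))\le C\delta^{-3}\tau(\ell(B)).$$

Summing over the blocks with (8) completes the proof. □

**Corollary 1 (Nearly Equal Tolerances).** *Let $\gamma$ be continuous with diameter at least $3\varepsilon$, and let $0<\eta\le1$. Applied to a fine enough sample of $\gamma$, the convex procedure gives an admissible motion that follows $\gamma$ within $(1+9\eta)\varepsilon$, in time at most $C\eta^{-4}T_\varepsilon(\gamma)$.*

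*Proof.* Cut $\gamma$ into subarcs of diameter at most $\eta\varepsilon$, and place gates of radius $\varepsilon$ at their endpoints. Add a first gate of radius zero at $\gamma(0)$ and a last one at $\gamma(1)$. Any competitor visits all these gates after two extra hops. These take time $C\tau(\varepsilon)\le CT$ by (3), so $T^*\le CT_\varepsilon(\gamma)$.

Between its visits to gates $i$ and $i+1$, the constructed motion consists of segments and graphs of slope at most $\eta$. Their endpoints lie within $(1+2\eta)\varepsilon$ of $p_i$, and so do their chords. Each graph has width at most $6\varepsilon$, so it stays within $6\eta\varepsilon$ of its chord. This part of the motion is therefore within $(1+9\eta)\varepsilon$ of every point of the corresponding subarc. □

**Remark 4 (Use in FGC).** The motions of Theorem 2 and Corollary 1 are $C^\infty$, so each can serve as the map $f$ of Section II-B. Unlike the rule of Theorem 1, this procedure uses the whole course. ◀

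## IV. ANALYTICAL EXAMPLES

Two examples show that common choices of smoothing and timing can lose an unbounded factor. In both, $M_\rho=1$ is the only finite bound, so $\tau(\ell)=\ell^{1/\rho}$.

### A. A Corner Followed by a Ripple

Let $\gamma(s)=(0,-s)$ for $-L\le s\le0$, and $\gamma(s)=(s,\varepsilon\sin(s/\lambda))$ for $0\le s\le L$. Two hops follow this path within $\varepsilon$. By Theorem 1, the rule takes time at most $CL^{1/\rho}$.

Suppose instead that $\gamma$, continued by the same formulas, is mollified in $s$. Use a fixed even, nonnegative, compactly supported kernel, dilated to a single width $b$. The two coordinates of $\gamma(s)$ sum to at least $|s|-\varepsilon$. Passing within $3\varepsilon$ of the corner therefore forces $b=O(\varepsilon)$.

If $\lambda$ is a large fixed multiple of $\varepsilon$, the mollified ripple keeps amplitude at least $\varepsilon/2$ away from the corner. By the Rolle argument of Lemma 1, passing any $\rho$ consecutive crests and troughs takes time at least $\varepsilon^{1/\rho}$. Even with optimal timing, following this mollified path exactly loses a factor of order at least $(L/\varepsilon)^{1-1/\rho}$.

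### B. Time Allocation Between Waypoints

Place $N$ equally spaced waypoints on the unit circle. Giving each segment its own hop time takes a total of order $N^{1-1/\rho}$. Flying around the circle shows that $T^*\le C$.

Allocating time in proportion to distance also fails. On a line, take $\rho+1$ waypoints alternating between $0$ and a small $d>0$, followed by one at $1$. Hops give $T^*\le C$. If each segment receives its length divided by $v$, the $\rho$-th difference of the first waypoints forces $2^{\rho-1}d\le(d/v)^\rho$. The last segment then takes time at least $(1-d)d^{1/\rho-1}$, which is unbounded as $d\to0$.

On both courses, Theorem 2 gives a bounded travel time.

## V. CONCLUSION

For agents that can stop and have norm bounds on their derivatives, a locally generated guiding vector field is within a constant factor of the best racing line, if it is allowed three times the tolerance. Convex programming reduces the extra tolerance to any prescribed fraction and covers gates and exact waypoints. The constants are independent of the course, the bounds and the dimension. The constants obtained here are large, and the constructed motions stop between moves, so the results establish worst-case guarantees and not practical lap times. Finding the best constants, and treating vehicles with a positive minimum speed, remain open.
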